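# A Sharp Dimension Threshold for Heavy-Tailed Ordinal Embedding from Class Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal embeddings are usually computed by running a gradient method on a non-convex loss, often with comparisons generated from class labels. We determine the dimensions in which such a method can be trapped. For t-distributed stochastic triplet embedding (*TSTE*) with $\alpha$ degrees of freedom in $\mathbb R^p$, the threshold is $p=\alpha+3$, whatever the numbers of objects, classes and comparisons. i) If $p\ge\alpha+3$, the loss has no spurious valley on noise-free data. If a fraction $\rho$ of the comparisons is corrupted arbitrarily, every second-order stationary point of the suitably regularized loss has error $\rho^{\Omega(1)}$. ii) If $p<\alpha+3$, there are noise-free two-class data with a spurious valley in which more than 99% of the comparisons are reversed. The recommended choice $\alpha=p-1$ falls in the second case, although for $p\ge4$ it leaves no local minimum on noise-free class data. The threshold of crowd kernel learning is $p=4$, while the hinge and logistic losses have no finite threshold.

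## 1 Introduction

Ordinal embedding places $n$ objects in $\mathbb R^p$ using only statements that one pair of objects is more alike than another. The problem goes back to Shepard and Kruskal [1], [2]. Four standard losses are those of generalized non-metric multidimensional scaling (*GNMDS*) [3], crowd kernel learning (*CKL*) [4], and stochastic triplet embedding with a Gaussian or Student kernel (*STE*, *TSTE*) [5].

Ma et al. [6] minimize these losses directly over the coordinates with a stochastic algorithm, *SVRG-SBB*. They report that local optima do little harm, and suggest the Polyak-Łojasiewicz (*PL*) inequality as a reason. In their image retrieval experiment, the triplets come from class labels and some are then reversed. The best scores belong to *TSTE*, which is non-convex even in the Gram matrix. Noise-free class comparisons can be satisfied on a line, so further dimensions are not needed to fit them, but they may help the optimizer. This raises the following question:

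*"When comparisons come from class labels, how many dimensions does each loss need before descent cannot be trapped?"*

Existing results do not answer it. The study [7] gives empirical evidence that local optima are rarely an obstacle, and [8] gives necessary conditions for non-global minima of hinge losses. The guarantee in [4] concerns online descent on the full $n\times n$ kernel matrix. General results on low-rank factorization need a rank that grows with the problem size [9]. Criscitiello [10] recently proved a benign landscape for the squared stress in a dimension independent of $n$, given the exact values of all pairwise distances. For unrestricted triplets, local search can be computationally hard [11], and too small a dimension can rule out any accurate embedding [12]. We know of no earlier landscape guarantee for these four losses in bounded dimension with an arbitrary pattern of class comparisons.

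Our starting point is that translating a whole class changes only the distances that the loss wants to increase. With a heavy-tailed kernel and enough dimensions, the loss is superharmonic in this translation. It then has no stable equilibrium, as in Earnshaw's theorem [13]. That theorem has been applied to neural networks and generative models with specially designed potentials [14], [15]. We also borrow the averaging of a Hessian over a family of directions (see [16]), the splitting of comparisons into components [17], and the stiffening of a framework by tension [18].

The contributions are the following.

- For $p\ge\alpha+3$, we show that *TSTE* has no spurious valley whenever its infimum is zero. For class comparisons with adversarial noise, we bound the error of every approximate second-order stationary point, with constants depending only on $\alpha$ and $p$.
- For every $p<\alpha+3$, we construct traps with error arbitrarily close to one. The worst-case error therefore jumps from one to zero at the threshold.
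- We settle the same question for the other three losses, and derive consequences for *SVRG-SBB* on both sides of the threshold.

**Organization**

Section 2 formulates the problem, and Section 3 develops the translation argument. Section 4 states the main theorems. Section 5 applies them to the standard losses and to *SVRG-SBB*. Section 6 concludes, and the proofs are in the appendices.

## 2 Heavy-Tailed Ordinal Embedding

An embedding is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{p\times n}$. We write $d_{ij}=\|x_i-x_j\|$ and $D_{ij}=(1+d_{ij}^2)^{1/2}$.

The data form a list $\mathcal Q$ of $N\ge1$ quadruplets $q=(i,j,l,k)$, with repetitions allowed. Each asks that the *near pair* $ij$ be closer than the *far pair* $lk$. A triplet $(i,j,k)$ is the case $l=i$. We assume that every object occurs in $\mathcal Q$, and write $\mathbb E$ for the average over $\mathcal Q$. The error $\mathrm{err}(X)$ is the fraction of comparisons with $d_{ij}\ge d_{lk}$.

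Fix $\alpha>0$ and put
$$\beta=\alpha+1,\qquad \delta=p-\alpha-3,\qquad \ell(t)=\log(1+e^{\beta t}).$$
After rescaling $X$ by $\sqrt\alpha$, the *TSTE* loss is
$$f=\mathbb E f_q,\qquad f_q(X)=\ell(\log D_{ij}-\log D_{lk}).\tag{1}$$
The model gives the wrong answer to $q$ with probability $\sigma_q=D_{ij}^\beta/(D_{ij}^\beta+D_{lk}^\beta)$.

By *CKL* we mean the unconstrained negative log-likelihood of the model $(\mu+d_{lk}^2)/(2\mu+d_{ij}^2+d_{lk}^2)$ of [4], where $\mu>0$. Up to rescaling, it is (1) with $\alpha=1$.

**Definition 1.** The list $\mathcal Q$ is *$\rho$-consistent* if there is a partition of the objects into classes such that, for all but at most $\rho N$ comparisons, the near pair lies in one class and the far pair in two different classes. It is *clean* if this holds with $\rho=0$.

A clean list has $\inf f=0$: collapse each class to a point and move these points apart. Lists generated by a hierarchy also have $\inf f=0$, by using one scale for each level. Since the infimum is approached at infinity, we must consider valleys as well as local minima (compare [19]).

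**Definition 2.** A *spurious valley* is a connected component of a set $\{f<c\}$ on which the infimum of $f$ exceeds its global infimum.

We also use weight decay, applied to the objects in each comparison:
$$F_\lambda(X)=f(X)+\frac\lambda2\|X\|_\pi^2,\qquad 
\|X\|_\pi^2=\frac14\,\mathbb E\big[\|x_i\|^2+\|x_j\|^2+\|x_l\|^2+\|x_k\|^2\big].$$
Thus $\|X\|_\pi^2=\sum_a\pi_a\|x_a\|^2$, where $\sum_a\pi_a=1$ and $\pi_a\ge1/(4N)$.

**Definition 3.** An embedding $X$ is *$\lambda$-stationary* if, for all $V\in\mathbb R^{p\times n}$,
$$|\langle\nabla F_\lambda(X),V\rangle|\le\lambda\|V\|_\pi,\qquad \nabla^2F_\lambda(X)[V,V]\ge-\lambda\|V\|_\pi^2.\tag{2}$$

Every second-order stationary point of $F_\lambda$, and hence every local minimum, satisfies (2).

## 3 Development of the Translation Argument

### 3.1 The Limitation of First-Order Conditions

The function $f$ is even, so $\nabla f(0)=0$, while $f(0)=\log2$. Hence no global *PL* inequality holds on a clean list. We use curvature instead. The useful directions depend on the unknown classes, but they enter only the analysis.

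### 3.2 Translating a Class

A set $\mathcal C$ of objects *splits* a pair if it contains exactly one of its members. Let $\Delta_{\mathcal C}f(X)$ be the Laplacian at $v=0$ of $v\mapsto f(X+v\mathbf 1_{\mathcal C}^\top)$. Equivalently,
$$\Delta_{\mathcal C}f(X)=\sum_{r=1}^p\nabla^2f(X)[e_r\mathbf 1_{\mathcal C}^\top,e_r\mathbf 1_{\mathcal C}^\top].$$

**Lemma 1.** *Let $q=(i,j,l,k)$.*

*(i) If $\mathcal C$ splits neither pair, then $\Delta_{\mathcal C}f_q=0$. If it splits only the far pair, then*
$$\Delta_{\mathcal C}f_q=-\frac{\beta\sigma_q}{D_{lk}^2}\left[\delta+\beta\sigma_q+\frac{2+\beta(1-\sigma_q)}{D_{lk}^2}\right].\tag{3}$$

*(ii) If $\delta\ge0$, then $\Delta_{\mathcal C}f_q\le\frac54\beta p$ for every $\mathcal C$.*

*(iii) $\langle\nabla f_q(X),X\rangle=\beta\sigma_q(D_{lk}^{-2}-D_{ij}^{-2})$.*

The proof is in Appendix A. When $\delta\ge0$, expression (3) is negative at every embedding. The next example shows what can happen otherwise.

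**Example 1.** Freeze two objects of one class at each of the points $\pm Re_1,\dots,\pm Re_p$. Compare each such pair with a single movable object of another class. By symmetry, the origin is a critical position for this object, and the Hessian there is a multiple of the identity. If $\delta<0$ and $R$ is large, (3) shows that the multiple is positive. The object is caged.

This is not yet a trap for $f$, because the cage can deform once it is released. Its members can only attract one another, and each attraction comes with a repulsion in the same triplet. The main work below the threshold is to build a cage that supports itself.

## 4 Landscape Analysis of *TSTE*

### 4.1 At and Above the Threshold

The first theorem covers every list that *TSTE* can fit, including hierarchical ones.

**Theorem 1.** *Let $p\ge\alpha+3$ and $\inf f=0$. Then $\nabla^2f$ has a negative eigenvalue at every point, and $f$ has no spurious valley.*

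The proof is in Appendix B. For class comparisons, we can make the conclusion quantitative and allow noise.

**Theorem 2.** *Let $p\ge\alpha+3$, let $\mathcal Q$ be $\rho$-consistent, and let $\lambda\in(0,1]$ satisfy $\lambda\ge\rho$. Every $\lambda$-stationary point satisfies*
$$\mathrm{err}(X)\le10\sqrt\beta\,A\,\lambda^{\nu},\tag{4}$$
*where*
$$(A,\nu)=\begin{cases}\left(1+\dfrac{4p}{\delta},\ \dfrac{\alpha+1}{2\alpha+6}\right),&p>\alpha+3,\\[3mm] \left(1+\dfrac{4p}{\beta},\ \dfrac{\alpha+1}{4\alpha+8}\right),&p=\alpha+3.\end{cases}$$

The proof is in Appendix C. No assumption is made on which comparisons are observed, on which are corrupted, or on the number and sizes of the classes. Taking $\lambda=\rho>0$ gives error $O(\rho^\nu)$. For *CKL*, this is $O(\rho^{1/6})$ in $\mathbb R^4$ and $O(\rho^{1/4})$ in $\mathbb R^5$. On a clean list, a value of $\lambda$ polynomially small in $N$ forces every comparison to be satisfied.

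For independently sampled triplets, the bound extends to held-out data. The induced classifiers have VC dimension $O(np)$ [20]. With probability at least $1-\gamma$, the generalization error therefore exceeds (4) by at most $O(\sqrt{(np+\log(1/\gamma))/N})$.

### 4.2 Below the Threshold

We first show that two classes can be locked together.

**Lemma 2.** *Let $1\le p<\alpha+3$. There is a finite, positively weighted set of triplets consistent with two classes $\mathcal A,\mathcal B$, whose weighted loss $g$ has the following property. There are objects $o,o'\in\mathcal A$ and $b\in\mathcal B$, a translation-invariant open set $\Omega$, and an embedding $\tilde X$ such that, with $g_*=\inf_\Omega g$:*

*(a) $\inf_{\partial\Omega}g>g_*$;*

*(b) $d_{ob}\le d_{oo'}$ throughout $\Omega$;*

*(c) $\tilde x_o\ne\tilde x_b$, $s\tilde X\in\Omega$ for all large $s$, and $g(s\tilde X)\to g_*$ as $s\to\infty$.*

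The construction, in Appendix D, places a small cage at each vertex of a large simplex. Comparisons between the vertices keep the cages under tension, and the cages keep the classes together at each vertex.

Copies of this structure at decreasing scales can hold two objects together against any fixed force, at arbitrarily small total weight. This gives the converse of Theorems 1 and 2.

**Theorem 3.** *Let $1\le p<\alpha+3$ and $\gamma\in(0,1)$. There are a clean two-class list of triplets and an open set $\Omega'$ such that:*

*(i) every $X\in\Omega'$ has $d_{ij}>d_{ik}$ for at least a fraction $1-\gamma$ of the triplets;*

*(ii) $\Omega'$ contains a spurious valley of $f$;*

*(iii) $\Omega'$ contains a local minimum of $F_\lambda$ for every sufficiently small $\lambda>0$.*

The proof is in Appendix E. Theorems 2 and 3 together give a zero-one law.

**Corollary 1.** *For every $\alpha>0$ and $p\ge1$,*
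$$\sup_{\mathcal Q\ \mathrm{clean}}\ \limsup_{\lambda\downarrow0}\ \sup_{X\ \text{local minimum of }F_\lambda}\mathrm{err}(X)=\begin{cases}0,&p\ge\alpha+3,\\1,&p<\alpha+3.\end{cases}$$

## 5 Consequences

### 5.1 The Recommended Degrees of Freedom

The choice $\alpha=p-1$ recommended in [5] is below the threshold in every dimension. The traps need not show up among the critical points of $f$.

**Proposition 1.** *Let $\mathcal Q$ be clean. Suppose that $\alpha\ge3$ and $p\ge\alpha+1$, or that $\alpha=1$ and $p\ge3$. Then the Hessian of $f$ has a negative eigenvalue at every critical point.*

Thus, on clean lists, default *TSTE* with $p\ge4$ and *CKL* with $p=3$ have no local minima. By Theorem 3, both can still have valleys, extending to infinity, in which almost every comparison is reversed. Choosing $\alpha\le p-3$ in *TSTE* removes these valleys.

### 5.2 *GNMDS* and *STE*

These losses have the form $\mathbb E\,\varphi(d_{ij}^2-d_{lk}^2)$, with $\varphi(t)=\max(0,1+t)$ and $\varphi(t)=\log(1+e^t)$ respectively. No fixed dimension suffices for them.

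**Proposition 2.** *Let $\varphi$ be continuous and nondecreasing, with $\varphi(-\infty)=0<\varphi(0)$. For every $p\ge2$, the corresponding loss has a spurious valley on some clean two-class list of triplets.*

Both propositions are proved in Appendix F.

### 5.3 *SVRG-SBB*

An epoch of *SVRG-SBB* [6] takes $m$ variance-reduced steps, with mini-batch size $b$ and step size $b\eta$, where
$$\eta=\frac1m\cdot\frac{\|\triangle x\|^2}{|\langle\triangle x,\triangle y\rangle|+\epsilon\|\triangle x\|^2}.$$
Here $\triangle x$ and $\triangle y$ are the differences of the last two snapshots and of their gradients. Let $L$ be a Lipschitz constant for the gradients of the summands of $F_\lambda$, valid for $0\le\lambda\le1$.

**Corollary 2.** *Take $\epsilon=4bL$ and initial step size $\eta=1/(m\epsilon)$. The following hold for every sequence of mini-batches.*

*(i) Under the assumptions of Theorem 2, run SVRG-SBB on $F_\lambda$ from $X_0$. Whenever a snapshot satisfies only the first condition in (2), take a negative-curvature step and restart. A point satisfying (4) is reached after $O(1+F_\lambda(X_0)N^3/\lambda^3)$ epochs and such steps.*

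*(ii) If $p<\alpha+3$, SVRG-SBB on $f$, started in the valley of Theorem 3, has error at least $1-\gamma$ at every iterate.*

The alternation in (i) is standard [21]. The step is specified, and the corollary proved, in Appendix G.

## 6 Conclusions

For comparisons generated by class labels, $p\ge\alpha+3$ is exactly the condition under which *TSTE* is free of traps. The same condition gives a guarantee under adversarial noise that does not depend on the problem size. *CKL* needs four dimensions, and no fixed number suffices for *GNMDS* or *STE*.

These are worst-case statements. Our traps use repeated comparisons with very uneven frequencies, and we do not claim that they are typical. The constant in (4) is too large to be informative at the noise levels used in [6], and we do not know whether the exponent $\nu$ is optimal.

## Appendix

### A. Proof of Lemma 1

For $D(w)=(1+\|w\|^2)^{1/2}$ on $\mathbb R^p$, we have $\nabla\log D=w/D^2$. Hence
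$$\|\nabla\log D\|^2=\frac1{D^2}-\frac1{D^4}\le\frac14,\qquad \Delta\log D=\frac{p-2}{D^2}+\frac2{D^4}.$$
Put $t=\log D_{ij}-\log D_{lk}$ and differentiate with respect to the translation of $\mathcal C$:
$$\Delta_{\mathcal C}f_q=\beta\sigma_q\,\Delta t+\beta^2\sigma_q(1-\sigma_q)\|\nabla t\|^2.$$
Only split pairs contribute, and substitution gives (i).

If $\delta\ge0$, then $0\le\Delta\log D\le p$ and $\beta\le p$. Thus $\Delta t\le p$ and $\|\nabla t\|\le1$, so $\Delta_{\mathcal C}f_q\le\beta p+\beta^2/4$. This gives (ii).

Finally, (iii) follows from $\langle\nabla\log D,w\rangle=1-D^{-2}$. ∎

### B. Proof of Theorem 1

Consider the graph whose edges are the near pairs. Suppose that every far pair lies within a component. At any $X$, the comparison with the longest near pair then has $d_{lk}\le nd_{ij}$, so $f\ge N^{-1}\log(1+n^{-\beta})$. This contradicts $\inf f=0$.

Therefore some component $\mathcal C$ splits a far pair, and it splits no near pair. By (3), $\Delta_{\mathcal C}f<0$ everywhere. This proves the first assertion.

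Write $H=\sum_qf_q$. We claim that, for all $X$, $c>H(X)$ and $\gamma>0$, some path from $X$ stays in $\{H<c\}$ and ends in $\{H<\gamma\}$. This excludes spurious valleys. We use induction on $N$, the empty list being trivial.

Write $H=H_1+H_2$, where $H_1$ collects the comparisons whose far pair is split by $\mathcal C$. Then $H_2$ has fewer terms, has infimum zero, and is unchanged by translating $\mathcal C$. Choose $c'$ with $H_2(X)<c'<c$. By induction, there is a path $X(t)$, $0\le t\le1$, that starts at $X$, stays in $\{H_2<c'\}$, and ends in $\{H_2<\gamma/2\}$. Since this path is bounded,
$$\sup_tH_1(X(t)+v\mathbf 1_{\mathcal C}^\top)\to0\quad\text{as }\|v\|\to\infty.\tag{5}$$

The function $G(v)=H(X+v\mathbf 1_{\mathcal C}^\top)$ has negative Laplacian, so it has no local minimum. The component of $\{G<c\}$ containing $0$ is therefore unbounded: otherwise, $G$ would attain its minimum over the closure at an interior point. Choose $v$ in this component such that the supremum in (5) is below $\min(c-c',\gamma/2)$. First translate $\mathcal C$ from $0$ to $v$ within the component, and then follow $X(t)+v\mathbf 1_{\mathcal C}^\top$. This is the required path. ∎

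### C. Proof of Theorem 2

Put $(s,c_0)=(1,\delta)$ if $\delta>0$, and $(s,c_0)=(2,\beta)$ if $\delta=0$. Let $\kappa=s+2/\beta$. Then $A=1+4p/c_0$ and $\nu=1/(2\kappa)$.

**(a) The curvature condition.** Sum the second inequality in (2) over the directions $e_r\mathbf 1_{\mathcal C}^\top$, for all $r$ and all classes $\mathcal C$. Their squared $\pi$-norms add up to $p$, so
$$\sum_{\mathcal C}\Delta_{\mathcal C}f\ge-2\lambda p.$$
For a comparison that agrees with the partition, no class splits the near pair and exactly two split the far pair. By (3), it contributes at most $-2\beta c_0\sigma_q^sD_{lk}^{-2}$. Any other comparison meets at most four classes, so it contributes at most $5\beta p$ by Lemma 1(ii). Hence
$$2\beta c_0\,\mathbb E\big[\mathbf 1_{\{q\text{ agrees}\}}\sigma_q^sD_{lk}^{-2}\big]\le2\lambda p+5\beta p\rho\le7\beta p\lambda.$$
Since $\sigma_q^sD_{lk}^{-2}\le1$ for the remaining comparisons,
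$$\mathbb E[\sigma_q^sD_{lk}^{-2}]\le A\lambda.\tag{6}$$

**(b) From far pairs to near pairs.** The inequality $\sigma_q\le(D_{ij}/D_{lk})^\beta$ gives $\sigma_q^{2/\beta}D_{ij}^{-2}\le D_{lk}^{-2}$. As $D_{ij}\ge1$ and $\kappa\ge1$,
$$(\sigma_qD_{ij}^{-2})^\kappa\le\sigma_q^\kappa D_{ij}^{-2}\le\sigma_q^sD_{lk}^{-2}.$$
Jensen's inequality and (6) yield
$$\mathbb E[\sigma_qD_{ij}^{-2}]\le A\lambda^{1/\kappa}.\tag{7}$$

**(c) The size of the embedding.** Let $R=\|X\|_\pi$ and take $V=X$ in the first inequality of (2). By Lemma 1(iii) and (7),
$$\lambda R^2\le\lambda R+\beta A\lambda^{1/\kappa}.$$
Using $R\le(1+R^2)/2$, we obtain $R^2\le1+2\beta A\lambda^{1/\kappa-1}$. Consequently,
$$\mathbb E D_{lk}^2\le1+8R^2\le9+16\beta A\lambda^{1/\kappa-1}.\tag{8}$$

**(d) The error.** A violated comparison has $\sigma_q\ge1/2$, so $4\sigma_q^s\ge1$. The Cauchy-Schwarz inequality, (6) and (8) give
$$\mathrm{err}(X)^2\le4\,\mathbb E[\sigma_q^sD_{lk}^{-2}]\;\mathbb ED_{lk}^2\le36A\lambda+64\beta A^2\lambda^{1/\kappa}\le100\beta A^2\lambda^{1/\kappa}.\qquad∎$$

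### D. Proof of Lemma 2

We need an elementary fact about barriers on two scales.

**Lemma 3.** *Let $\mathcal V,\mathcal W$ be compact metric spaces with closed subsets $\mathcal V',\mathcal W'$. Suppose that*
$$G_\omega(v,w)=G_0(v)+\omega G_1(v,w)+o(\omega)$$
*uniformly as $\omega\downarrow0$, with $G_0,G_1$ continuous. Suppose that $v^*\notin\mathcal V'$ is the unique minimizer of $G_0$, and that $G_1(v^*,w)>G_1(v^*,w^*)$ for all $w\in\mathcal W'$. Then, for small $\omega>0$, we have $G_\omega>G_\omega(v^*,w^*)$ on $(\mathcal V'\times\mathcal W)\cup(\mathcal V\times\mathcal W')$.*

*Proof.* By compactness, there are $c>0$ and an open neighborhood $\mathcal V_0$ of $v^*$, disjoint from $\mathcal V'$, such that $G_1\ge G_1(v^*,w^*)+c$ on $\mathcal V_0\times\mathcal W'$. On that set, $G_\omega-G_\omega(v^*,w^*)\ge c\omega-o(\omega)$. Outside $\mathcal V_0$, the difference $G_0-G_0(v^*)$ is bounded below by a positive constant, and the other terms are $O(\omega)$. ∎

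**The case $p=1$.** Take $\mathcal A=\{o,\bar o,o',\bar o'\}$ and $\mathcal B=\{b\}$. Use the triplets $(o,\bar o,b)$ and $(o',\bar o',b)$, each of weight one. Let $\Omega=\{x_o<x_b<x_{o'}\}$. On its boundary one far pair coincides, so $g\ge\log2$. Let $\tilde X$ put $o,\bar o$ at $-1$, $b$ at $0$, and $o',\bar o'$ at $1$. Then $g(s\tilde X)\to0$, and (a)–(c) hold.

From now on, $2\le p<\beta+2$.

**Step 1: the simplex.** Let $\mathcal S$ be the set of tuples $Y=(y_0,\dots,y_p)$ with $y_0=0$, $y_1=e_1$, and, for $i\ge2$, $y_i\in\mathrm{span}(e_1,\dots,e_i)$ with positive $i$th coordinate. It contains exactly one regular simplex $Y^*$, which has unit edges.

Put $\theta_{ij}=y_i^*-y_j^*$ and $\Theta=\{\theta_{ij}:i\ne j\}$. These are $p(p+1)$ distinct unit vectors. By symmetry,
$$\sum_{\theta\in\Theta}\theta=0,\qquad\sum_{\theta\in\Theta}\theta\theta^\top=(p+1)I.\tag{9}$$
For ordered triples of distinct indices, define
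$$\phi_{ijk}(Y)=\ell\Big(\log\frac{\|y_i-y_j\|}{\|y_i-y_k\|}\Big),\qquad\Phi=\sum_{i,j,k}\phi_{ijk}.$$
The function $\ell(t)+\ell(-t)$ has its unique minimum at $0$. Hence $Y^*$ is the unique minimizer of $\Phi$ on $\mathcal S$. It also minimizes $\Phi$ over all tuples of distinct points, so the full gradient of $\Phi$ vanishes there. At $Y^*$,
$$\nabla_{y_i}\phi_{ijk}=-\tfrac\beta2\theta_{jk},\qquad\nabla_{y_j}\phi_{ijk}=-\tfrac\beta2\theta_{ij},\qquad\nabla_{y_k}\phi_{ijk}=-\tfrac\beta2\theta_{ki}.\tag{10}$$

**Step 2: the cage.** Since $p<\beta+2$, we can choose $\chi\in(0,1)$ with $p<2+\beta/(1+\chi^\beta)$. This is the only use of the upper bound on $p$. Put
$$\psi(t)=\log(1+\chi^\beta t^{-\beta}),\qquad\Psi(\zeta)=\sum_{\theta\in\Theta}\psi(\|\theta-\zeta\|).$$
By (9), $\nabla\Psi(0)=0$ and
$$\nabla^2\Psi(0)=(p+1)\big[\psi''(1)+(p-1)\psi'(1)\big]I
=\frac{(p+1)\beta\chi^\beta}{1+\chi^\beta}\Big[2-p+\frac\beta{1+\chi^\beta}\Big]I\succ0.$$
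Fix $\chi'\in(0,1/4]$ such that $0$ is the unique minimizer of $\Psi$ on $\|\zeta\|\le\chi'$.

**Step 3: objects and triplets.** Class $\mathcal B$ consists of $b_0,\dots,b_p$. Class $\mathcal A$ consists of *hubs* $h_0,\dots,h_p$ and *satellites* $a=(i,\theta,c)$, where $0\le i\le p$, $\theta\in\Theta$ and $c\in\{1,2\}$. For such a satellite, write $\theta_a=\theta$. Put $z_a^*=\theta$ if $c=1$, and $z_a^*=(1+\chi)\theta$ if $c=2$.

Let $\mu,r>0$ be small constants, chosen below. There are three kinds of triplets.

- *Frame triplets*, of weight $1$. For distinct $i,j,k$ and $c\in\{1,2\}$, take
$$\big((i,\theta_{jk},c),\,(j,\theta_{ij},c),\,b_k\big)\quad\text{and}\quad\big(b_i,\,b_j,\,(k,\theta_{ki},c)\big).$$
Each satellite $a$ occurs in $M_a\in\{1,p-1\}$ of these.
- *Spring triplets*. For each $a=(i,\theta,c)$, take $(a,h_i,b_{i+1})$, with indices modulo $p+1$. Its weight is $w_ar^{1-\beta}$, where $w_a=\frac12M_a\|z_a^*\|^{1-\beta}$.
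- *Cage triplets*, of weight $\mu r$. For each $i$ and $\theta$, take $\big((i,\theta,1),(i,\theta,2),b_i\big)$.

All of them agree with the two classes. Let $g$ be the weighted sum of their losses.

**Step 4: coordinates.** By the Gram-Schmidt process, every embedding with affinely independent hubs is congruent to exactly one of the form
$$x_{h_i}=\frac{y_i}{r\sqrt\tau},\qquad x_{(i,\theta,c)}=\frac{y_i+rz_{(i,\theta,c)}}{r\sqrt\tau},\qquad x_{b_i}=\frac{y_i+r\zeta_i}{r\sqrt\tau},\tag{11}$$
with $Y\in\mathcal S$ and $\tau>0$. The coordinates $(Y,z,\tau,\zeta)$ depend continuously on the embedding. If $\hat d$ denotes the distance between numerators in (11), the loss of a triplet is
$$\log\bigg(1+\Big(\frac{r^2\tau+\hat d_{\rm near}^{\,2}}{r^2\tau+\hat d_{\rm far}^{\,2}}\Big)^{\beta/2}\bigg).\tag{12}$$

Fix a closed ball $\mathcal U\subset\mathcal S$ about $Y^*$ on which all edge lengths lie in $[1/2,2]$. Let $\mathcal K$ be the compact box
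$$Y\in\mathcal U,\qquad\|z_a-z_a^*\|\le\tfrac14,\qquad0\le\tau\le1,\qquad\|\zeta_i\|\le\chi'.$$
Its *center* is $(Y^*,z^*,0,0)$. Its *wall* is the set where some constraint other than $\tau\ge0$ is tight. On $\mathcal K$ we have $\|z_{(i,\theta,1)}-\zeta_i\|\ge1/2$. Thus, for small $r$, formula (12) extends $g$ continuously to all of $\mathcal K$.

**Step 5: the barrier.** For fixed $\mu$, expansion of (12) gives
$$g=4\Phi(Y)+r\,G_1(Y,z,\tau,\zeta)+o(r)$$
uniformly on $\mathcal K$, where
$$G_1=\Lambda_Y(z,\zeta)+\sum_{a=(i,\theta,c)}\frac{w_a(\tau+\|z_a\|^2)^{\beta/2}}{\|y_i-y_{i+1}\|^\beta}+\mu P(z,\tau,\zeta).$$
The linear form $\Lambda_Y$ is the first-order term of the frame triplets, and it is continuous in $Y$. The function $P$ is the unweighted loss of the cage triplets. It is continuous, does not depend on $Y$ or $r$, and satisfies $P(z^*,0,\zeta)=\sum_i\Psi(\zeta_i)$.

For each $(i,j,k)$ and $c$, the two frame triplets together use $b_i$ once in the first position, $b_j$ once in the second, and $b_k$ once in the third. Hence the coefficient of $\zeta_i$ in $\Lambda_{Y^*}$ is $2\nabla_{y_i}\Phi(Y^*)=0$. By (10), the coefficient of $z_a$ is $-\frac\beta2M_a\theta_a$. Therefore $G_1(Y^*,\cdot)=S+\mu P$, where
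$$S(z,\tau)=\sum_a\Big[w_a(\tau+\|z_a\|^2)^{\beta/2}-\tfrac\beta2M_a\langle\theta_a,z_a\rangle\Big].$$
The function $S$ increases strictly in $\tau$. At $\tau=0$ it is strictly convex, because $\beta>1$, and its gradient vanishes at $z^*$ by the choice of $w_a$. Its unique minimizer is thus $(z^*,0)$.

Apply Lemma 3 with $v=(z,\tau)$, $w=\zeta$ and $\omega=\mu$. By Step 2, for small $\mu$ the function $S+\mu P$ exceeds its central value on the wall of the $(z,\tau,\zeta)$-box. For any such $\mu$, apply Lemma 3 again with $v=Y$, $w=(z,\tau,\zeta)$ and $\omega=r$. For small $r$, we obtain
$$\min_{\text{wall}}g>g(\text{center}).\tag{13}$$

**Step 6: the minimum is at infinite scale.** Differentiate (12) in $\tau\in(0,1]$. For small $r$, the following bounds hold uniformly on $\mathcal K$.

- The spring triplets contribute at least $c_1r$, with $c_1>0$ independent of $\mu$ and $r$, because $3/4\le\|z_a\|\le9/4$.
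- Each cage triplet contributes at least $-2\beta\mu r$.
- The frame triplets contribute $O(r^2)$.

Choose $\mu$, and then $r<1/3$, small enough that (13) holds and $\partial_\tau g>0$. The minimum of $g$ over $\mathcal K$ is then attained off the wall, at $\tau=0$. Let $\tilde X$ consist of the numerators in (11) at this point.

Let $\Omega$ be the set of embeddings whose coordinates lie in $\mathcal K$, off the wall, with $\tau>0$. It is open and translation-invariant. The distance between $h_0$ and $h_1$ is $1/(r\sqrt\tau)$, so $\tau$ stays away from zero along a convergent sequence in $\Omega$. Every point of $\partial\Omega$ therefore has its coordinates on the wall.

The embedding $s\tilde X$ has $\tau=(rs)^{-2}$ and the same other coordinates as the minimizer. It lies in $\Omega$ for large $s$, and $g(s\tilde X)\to\min_{\mathcal K}g$. Hence $g_*=\min_{\mathcal K}g$, and (13) gives (a).

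Finally, take $o=(0,\theta_{01},1)$, $o'=h_1$ and $b=b_0$. On $\mathcal K$,
$$r/2\le\hat d_{ob}\le3r/2<1-5r/4\le\hat d_{oo'}.$$
This gives (b) and completes (c). ∎

### E. Proof of Theorem 3

Write $D(a,a')$ for $D_{aa'}$. It satisfies the triangle inequality. Fix integers $J>\beta$ and $K\ge3$. For $k\in\mathbb Z/K\mathbb Z$, put
$$t_0^*=-\frac{K-1}K,\qquad t_k^*=\frac1K\ \ (k\ne0),\qquad W_k=\frac1{\ell'(t_k^*)}.$$
Note that $\sum_kt_k^*=0$.

**(a) The instance.** For each $k$ and each $1\le j\le J$, take a copy of the instance of Lemma 2, with marked objects $o_{kj},o'_{kj},b_{kj}$. For each $k$, identify $o_{k1},\dots,o_{kJ}$ to a single object $o_k$. Add one object $u$ to class $\mathcal A$, and write $b_{k0}=b_{k+1,J}$. For a small $\omega>0$, use:

- the triplets of every copy, with their weights multiplied by $\omega$;
- *chain triplets* $(o_k,o'_{kj},b_{k,j-1})$, of weight $\omega$;
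- *cycle triplets* $(u,o_k,b_{k+1,J})$, of weight $W_k$.

All of them agree with the two classes.

We have $W_k\ge1/\beta$ and $W_0\le1/\ell'(-1)$. We may therefore choose $K$ large, and then $\omega$ small, so that the cycle triplets with $k\ne0$ carry more than a fraction $1-\gamma$ of the total weight.

Let $X_{kj}$ be the restriction of $X$ to copy $(k,j)$, and put
$$t_k=\log\frac{D(u,o_k)}{D(u,b_{k+1,J})},\qquad\xi_{kj}=\frac{D(o_k,o'_{kj})}{D(o_k,b_{k,j-1})},\qquad\xi=\max_{k,j}\xi_{kj}.$$
The total loss is
$$E=\sum_kW_k\ell(t_k)+\omega\sum_{k,j}\big[g(X_{kj})+\log(1+\xi_{kj}^\beta)\big].$$
Since $J>\beta$, there is $\xi_0>0$ such that
$$T(\xi):=\omega\log(1+\xi^\beta)-4K\xi^J>0\qquad(0<\xi\le\xi_0).$$
Define the open set
$$\Omega'=\{X:\ X_{kj}\in\Omega\text{ and }|t_k-t_k^*|<1/K\text{ for all }k,j,\ \ \xi<\xi_0\}.$$
On $\Omega'$ we have $t_k>0$ for $k\ne0$, so these cycle triplets are strictly reversed.

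**(b) The barrier.** Let $X\in\overline{\Omega'}$. By Lemma 2(b),
$$D(o_k,b_{kj})\le D(o_k,o'_{kj})\le\xi\,D(o_k,b_{k,j-1}).$$
Since $t_k\ge-1$, we also have $D(o_k,b_{k0})\le(1+e^{-t_k})D(u,o_k)\le4D(u,o_k)$. Together, these give $D(o_k,b_{kJ})\le4\xi^JD(u,o_k)$. Reindexing the cyclic sum and using the triangle inequality, we obtain
$$\sum_kt_k=-\sum_k\log\frac{D(u,b_{kJ})}{D(u,o_k)}\ge-K\log(1+4\xi^J)\ge-4K\xi^J.\tag{14}$$

Put
$$B_k(t)=W_k\big(\ell(t)-\ell(t_k^*)\big)-(t-t_k^*),\qquad E_*=\sum_kW_k\ell(t_k^*)+\omega KJg_*.$$
By strict convexity of $\ell$, we have $B_k(t)>0$ for $t\ne t_k^*$. From (14),
$$E-E_*\ge\sum_kB_k(t_k)+\omega\sum_{k,j}\big(g(X_{kj})-g_*\big)+T(\xi).\tag{15}$$
Every term on the right is nonnegative. At a point of $\partial\Omega'$, either some $|t_k-t_k^*|=1/K$, or some $X_{kj}\in\partial\Omega$, or $\xi=\xi_0$. In each case, one term of (15) is at least a fixed positive constant. Hence $\inf_{\partial\Omega'}E>E_*$.

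**(c) A point below the barrier.** Choose $c_k>0$ with $\log(c_k/c_{k+1})=t_k^*$, which is possible because $\sum_kt_k^*=0$. Put $u$ at the origin and $o_k$ at $Rc_ke_1$. Let $X_{kj}$ be the translate of $R^{1-j/(J+1)}\tilde X$ that places its object $o$ at $Rc_ke_1$.

Let $R\to\infty$. Every copy has diameter $o(R)$, so $t_k\to t_k^*$. Since $c_k\ne c_{k+1}$ and $\tilde x_o\ne\tilde x_b$, we have $\xi=O(R^{-1/(J+1)})$. By Lemma 2(c), these embeddings eventually lie in $\Omega'$, and $E\to E_*$. Thus some $X_0\in\Omega'$ satisfies $E(X_0)<\inf_{\partial\Omega'}E$.

**(d) Conclusion.** Increase each weight slightly to a rational number. All losses are nonnegative, so the boundary values do not decrease. If the increases are small enough, the strict inequality in (c) and the weight fraction in (a) both persist. Clearing denominators gives a clean list that satisfies (i) and
$$f(X_0)<\inf_{\partial\Omega'}f.$$
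Take $c$ strictly between these two values. The component of $\{f<c\}$ containing $X_0$ lies in $\Omega'$, where $f\ge(1-\gamma)\log2$. Since $\inf f=0$, this proves (ii).

For small $\lambda>0$, we have $F_\lambda(X_0)<\inf_{\partial\Omega'}f\le\inf_{\partial\Omega'}F_\lambda$. The coercive function $F_\lambda$ therefore attains its minimum over $\overline{\Omega'}$ in $\Omega'$. This proves (iii). ∎

### F. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $X$ be a critical point. Let $\mathbb E'$ be the average over $\mathcal Q$ with weights proportional to $\sigma_qD_{lk}^{-2}$, and put $z=D_{lk}^2/D_{ij}^2$. Lemma 1(iii) gives $\mathbb E'z=1$. By (3), the sum of $\Delta_{\mathcal C}f$ over the classes is strictly less than a positive multiple of
$$2-p+\beta\,\mathbb E'\Big[\frac{z^{\beta/2}}{1+z^{\beta/2}}\Big].\tag{16}$$
It suffices to show that (16) is nonpositive.

If $\beta=2$, Jensen's inequality bounds (16) by $3-p$. If $\beta\ge4$, Young's inequality gives
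$$z^{\beta/2-1}\le\Big(1-\frac2\beta\Big)z^{\beta/2}+\frac2\beta\le\Big(1-\frac2\beta\Big)(1+z^{\beta/2}).$$
The fraction in (16) is then at most $(1-2/\beta)z$, so (16) is at most $\beta-p\le0$. ∎

*Proof of Proposition 2.* Take a simplicial polytope that is inscribed in the unit sphere, contains the origin in its interior, and has all edges shorter than $1$. The convex hull of a fine generic net has these properties. Let $\mathcal A$ be its vertex set and let $\mathcal B=\{b\}$. Denote by $X^*$ the embedding with these vertices and with $b$ at the origin.

Use every triplet $(i,j,b)$ with distinct $i,j\in\mathcal A$. Give it integer weight $w$ if $ij$ is an edge, and weight $1$ otherwise. The infimum of the total loss is zero.

Consider the open set on which all edge triplets are strictly satisfied. Let $\Omega$ be its component containing the ray $\{sX^*:s>0\}$. On $\partial\Omega$ the total loss is at least $w\varphi(0)$. Choosing $s$ large, and then $w$ large, makes the total loss at $sX^*$ smaller than this.

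A satisfied triplet $(i,j,b)$ has $\langle x_i-x_b,x_j-x_b\rangle>0$. For $X\in\Omega$, extend the map $i\mapsto x_i-x_b$ affinely over each facet of the polytope. The extension avoids the origin, so its degree about the origin is constant on $\Omega$, and equals $1$. If all triplets were satisfied, the image would lie in an open half-space and the degree would be $0$. Thus the total loss is at least $\varphi(0)$ throughout $\Omega$, and $\Omega$ contains a spurious valley. ∎

### G. Proof of Corollary 2

The derivatives of $\ell$ and $\log D$ of orders one to three are bounded. Hence $L$, and a Lipschitz constant $L_2$ for $\nabla^2F_\lambda$, can be chosen to depend only on $\alpha$ and $p$. Norms in this proof are Frobenius norms.

Consider an epoch with snapshot $\bar X$ and full gradient $G$. Its total step $h=mb\eta$ lies in $[1/(5L),1/(4L)]$. The variance-reduced directions $U_t$ satisfy $\|U_t-G\|\le L\|X_t-\bar X\|$ for every mini-batch. Thus $R=\max_t\|X_t-\bar X\|$ satisfies $R\le h(\|G\|+LR)$, which gives $\|U_t-G\|\le\|G\|/3$.

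Every point on the polygonal path of the epoch therefore has the form $\bar X-h'U$, with $0\le h'\le h$ and $\|U-G\|\le\|G\|/3$. By smoothness,
$$F_\lambda(\bar X-h'U)\le F_\lambda(\bar X)-\tfrac23h'\|G\|^2+\tfrac89Lh'^2\|G\|^2\le F_\lambda(\bar X)-\tfrac49h'\|G\|^2.\tag{17}$$
For $\lambda=0$, this shows that the path never leaves the component of $\{f<c\}$ in which it starts. This proves (ii).

For (i), recall that $\|V\|_\pi^2\ge\|V\|^2/(4N)$. If the first condition in (2) fails, then $\|G\|^2\ge\lambda^2/(4N)$. By (17), the epoch decreases $F_\lambda$ by at least $\lambda^2/(45LN)$.

If the second condition fails, there is a unit $V$ with $\nabla^2F_\lambda[V,V]\le-\vartheta$, where $\vartheta=\lambda/(4N)$. Choose its sign so that $\langle G,V\rangle\le0$, and move by $(\vartheta/L_2)V$. Taylor's theorem gives a decrease of at least $\vartheta^3/(3L_2^2)$.

Since $F_\lambda\ge0$, a $\lambda$-stationary point is reached within the stated number of epochs and steps. Theorem 2 applies to it. ∎
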